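# A SHORT PROOF, WITH A CORRECTION, OF THE FINITE CONVERGENCE OF A DESCENT ALGORITHM FOR QUADRATIC BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Han, Liu and Wang for quadratic bilevel programs with convex objectives and a compact constraint polyhedron. Their descent algorithm always stops after finitely many iterations, and it returns a locally optimal solution whenever it has moved at least once. An example shows that, as printed, it can stop at once at a starting point that is not locally optimal. We determine exactly when an immediate stop is correct. We also show that, from every feasible starting point, one suitable choice of a vertex prevents the failure.

**Key words.** Bilevel programming, descent algorithm, faces of polyhedra, finite convergence

## 1. Introduction

In a bilevel programming problem, some of the variables must solve a second optimization problem. The feasible set is usually nonconvex, and descent methods aim at a locally optimal solution. Vicente et al. [2] studied such methods for a strictly convex quadratic lower level, and proved that even checking local optimality is NP-hard. Han, Liu and Wang [1] dropped strict convexity. Their algorithm inspects adjacent vertices of the polyhedron given by the lower level Karush–Kuhn–Tucker (KKT) conditions without complementarity. Their main result, Theorem 5.1 of [1], says that it reaches a locally optimal solution in finitely many iterations.

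One difficulty is that a local solution of the KKT reformulation need not be a local solution of the bilevel problem. Dempe and Dutta [3] examined this for convex lower levels, and Benko and Mehlitz [4] did so in a more general setting. The usual remedy is to require local optimality for a whole family of multipliers and to extract a convergent sequence of multipliers. The proof in [1], the only proof of the theorem known to us, takes this route. It consists of a structure theorem for the feasible set, a limit argument for vertex multipliers, a second limit argument for faces, and a two-case computation with convex combinations.

We replace this chain by one lemma: when the algorithm stops, optimality of its last point passes from one feasible face to any other that meets it above that point. Two applications of the lemma give the theorem. We need no sequences, no coefficient computations and no local solutions of the reformulation. The algorithm and the idea of counting faces are from [1]. The decomposition by complementarity patterns is standard (see Luo et al. [5]), and Lemma 3.1 below is the optimality test of the simplex method.

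The printed theorem needs one correction, because it can fail in a run that never leaves its starting point. Under the assumptions of [1], we prove its conclusion for every run in which that conclusion is true, with the same bound on the number of moves. We also show how the choices left free in [1] can always be made so that it is true.

Section 2 fixes the notation. Section 3 discusses the test on adjacent vertices, and Section 4 recalls the algorithm. The convergence proof is in Section 5, and some remarks follow in Section 6.

## 2. Preliminaries

Write $w=(x,y)\in R^n\times R^m$. The problem (QBP) is

$$
\begin{aligned}
\min_{w}\quad & F(w)=\tfrac12 w^TCw+c^Tw\\
\text{s.t.}\quad & A_1x+B_1y\le b_1,\quad x\ge0,\\
& y\in\arg\min_{v}\{\tfrac12v^TQv+v^THx+d^Tv \mid A_2x+B_2v\le b_2,\ v\ge0\},
\end{aligned}
$$

where $b_2\in R^q$. Its feasible set is denoted by $\Psi$, and a *locally optimal solution* is a local minimizer of $F$ on $\Psi$. Throughout we make the assumptions of [1]: $C$ and $Q$ are symmetric positive semi-definite, and

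$$P=\{w\ge0\mid A_1x+B_1y\le b_1,\ A_2x+B_2y\le b_2\}$$

is compact.

Let $s(w)=(b_2-A_2x-B_2y,\ y)$ be the vector of lower level slacks, and let $u=(u',u'')\in R^q\times R^m$ be the vector of multipliers. Put

$$
\begin{aligned}
\overline D&=\{(w,u)\mid w\in P,\ u\ge0,\ Qy+Hx+d+B_2^Tu'-u''=0\},\\
D&=\{(w,u)\in\overline D\mid u_is_i(w)=0\text{ for all }i\}.
\end{aligned}
$$

Write $\Pi(w,u)=w$, $F(w,u)=F(w)$ and $\Lambda(w)=\{u\mid (w,u)\in D\}$. For fixed $w$, the set $\Lambda(w)$ is a polyhedron. The lower level is convex with linear constraints, so its KKT conditions are necessary and sufficient. Thus $\Psi=\Pi(D)$.

We use the following textbook facts on polyhedra [6].

**(P1)** A polyhedron has finitely many faces, obtained by turning defining inequalities into equations. Intersections of faces, faces of faces, and sets of minimizers of affine functions are faces. A face that contains the midpoint of two points of the polyhedron contains both.

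**(P2)** A nonempty polyhedron in the nonnegative orthant has a vertex, and an affine function bounded below on it attains its minimum at a vertex.

**(P3)** A linear image of a polyhedron is a polyhedron, and so is closed.

**(P4)** If $z$ is a vertex of a polyhedron $T$, then $T-z$ lies in the cone generated by the directions of the edges of $T$, bounded or not, that leave $z$.

Two vertices are *adjacent* if an edge joins them. The smallest face of $\overline D$ containing $(w,u)$ is denoted by $S(w,u)$. A *feasible face* is a nonempty face of $\overline D$ contained in $D$.

For $I\subset\{1,\dots,q+m\}$, the set

$$T_I=\{(w,u)\in\overline D\mid s_i(w)=0\text{ for }i\in I,\quad u_i=0\text{ for }i\notin I\}$$

is empty or a feasible face. The definition of $D$ gives at once

$$D=\bigcup_I T_I, \tag{1}$$

$$\{w\}\times\Lambda(w)\subset T_{J(w)},\qquad\text{where } J(w)=\{i\mid s_i(w)=0\}. \tag{2}$$

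**Definition 2.1.** A point $w$ is *optimal on* a feasible face $T$ if $w\in\Pi(T)$ and $F(w)=\min_TF$. It is *face-optimal* if it is optimal on at least one feasible face.

Introduce the affine function

$$\ell_w(z)=\nabla F(w)^T(\Pi(z)-w).$$

Since $F$ is convex, a point $w\in\Pi(T)$ is optimal on $T$ if and only if $\ell_w\ge0$ on $T$.

## 3. An Observation

The inequality $\ell_w\ge0$ on a face can be checked at the neighbors of a single vertex, provided that $\ell_w$ vanishes at that vertex.

**Lemma 3.1.** Let $z$ be a vertex of a feasible face $T$ with $\ell_w(z)=0$. If $\ell_w(z')\ge0$ for every vertex $z'$ of $T$ adjacent to $z$, then $\ell_w\ge0$ on $T$.

*Proof.* By hypothesis, $\ell_w$ does not decrease along any bounded edge of $T$ leaving $z$. Along an unbounded edge, $\Pi$ is constant because $P$ is bounded, so $\ell_w$ is constant too. Now apply (P4). ∎

The hypothesis $\ell_w(z)=0$ cannot be omitted.

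**Example 3.1.** Consider

$$\min\ 3x^2-2x+y^2\quad\text{s.t.}\quad 0\le x\le1,\quad y\in\arg\min\{\tfrac12v^2\mid 0\le v\le1\}.$$

The only locally optimal solution is $(\frac13,0)$. The conditions $y+u_1-u_2=0$, $u_1(1-y)=0$, $u_2y=0$ and $y,u_1,u_2\ge0$ force $y=u_1=u_2=0$. Hence $D=T_\emptyset$ is the edge of $\overline D$ with ends $a=(0,0,0,0)$ and $b=(1,0,0,0)$.

For $w=(\frac12,0)$ we have $\ell_w=x-\frac12$. This function is positive at $b$, the only neighbor of $a$ in $D$, but it is negative at $a$.

## 4. The Descent Algorithm

The following is Algorithm 4.1 of [1], with its bookkeeping written as two nested loops. The step numbers are the original ones.

**Algorithm 4.1.** Choose $w_0\in\Psi$ (Step 0). Iteration $k=0,1,\dots$ runs as follows.

Go through the vertices $u$ of $\Lambda(w_k)$ (Steps 1–3). For each $u$, choose one vertex $z$ of $S(w_k,u)$ (Step 4). Then go through the vertices $z'$ of $\overline D$ that are adjacent to $z$ and lie in $D$ (Steps 5–6), and apply two tests.

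**(a)** (Step 7) If $F(z')<F(w_k)$, put $w_{k+1}=\Pi(z')$ and begin the next iteration.

**(b)** (Steps 8–10) Otherwise, if $\ell_{w_k}(z')<0$ and $\frac12((w_k,u)+z')\in D$, choose a maximal feasible face $T$ containing $(w_k,u)$ and $z'$. Take a point $w_{k+1}$ that is optimal on $T$, and begin the next iteration.

If both loops end with no test succeeding, stop and return $w_k$ (Step 2).

We call the passage from $w_k$ to $w_{k+1}$ a *move*.

**Example 4.1.** Apply the algorithm to Example 3.1 with $w_0=(\frac12,0)$. Here $\Lambda(w_0)=\{0\}$ and $S(w_0,0)=D$, so Step 4 may choose $z=a$. The only vertex tested is then $b$. Since $F(b)=1>-\frac14=F(w_0)$ and $\ell_{w_0}(b)=\frac12$, the algorithm returns $w_0$, which is not locally optimal.

Thus Theorem 5.1 of [1] is false if the choices in Steps 0 and 4 are both arbitrary. As $F(a)=0\ge F(w_0)$, the same data contradict Lemma 5.3 of [1].

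## 5. Finite Convergence

The stopping rule enters the proof only through the next lemma.

**Lemma 5.1.** Suppose that Algorithm 4.1 stops at $w$. Let $G$ and $T$ be feasible faces with $w\in\Pi(G\cap T)$. If $w$ is optimal on $G$, then $w$ is optimal on $T$.

*Proof.* The set $\{u\mid(w,u)\in G\cap T\}$ is nonempty, and it arises from $\Lambda(w)$ by turning inequalities into equations. It is therefore a face of $\Lambda(w)$, and by (P2) it contains a vertex $u$ of $\Lambda(w)$. Let $z$ be the vertex of $S(w,u)$ chosen for this $u$ in the last iteration.

We have $\ell_w\ge0$ on $G$ and $\ell_w(w,u)=0$. So $G\cap\{\ell_w=0\}$ is a face of $\overline D$ containing $(w,u)$, as is $T$. Both faces contain $S(w,u)$. Hence $\ell_w(z)=0$, and $z$ is a vertex of $T$.

Let $z'$ be a vertex of $T$ adjacent to $z$. It lies in $D$ and is adjacent to $z$ in $\overline D$, so it was tested. The midpoint of $(w,u)$ and $z'$ lies in $T\subset D$. Since no move was made, $\ell_w(z')\ge0$. Lemma 3.1 now gives $\ell_w\ge0$ on $T$. ∎

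**Theorem 5.1.** Under the assumptions of Section 2, the following hold for every $w_0\in\Psi$ and all choices made in Algorithm 4.1.

(i) The algorithm is well defined and stops after at most $N$ moves, where $N$ is the number of feasible faces. Every $w_k$ with $k\ge1$ is face-optimal.

(ii) The returned point is a locally optimal solution of (QBP) if and only if it is face-optimal.

In particular, the returned point is locally optimal if and only if a move is made or $w_0$ is face-optimal.

*Proof.* (i) The required vertices exist by (P2), and both loops are finite by (P1). In (b), the midpoint lies in some $T_I$ by (1), and this face contains $(w_k,u)$ and $z'$. So a maximal face $T$ exists, and $F$ attains its minimum on the compact set $\Pi(T)$.

Each move lowers $F$ strictly. In (b) this holds because $T$ contains the segment from $(w_k,u)$ to $z'$, along which $F$ has initial slope $\ell_{w_k}(z')<0$. Moreover, $w_{k+1}$ is optimal on a feasible face, namely $\{z'\}$ in (a) and $T$ in (b). As the values decrease strictly, no face occurs twice. Hence there are at most $N$ moves.

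(ii) Let $w$ be the returned point, and put $J=J(w)$. By (2), every feasible face $T$ with $w\in\Pi(T)$ satisfies $w\in\Pi(T\cap T_J)$.

Suppose that $w$ is optimal on some feasible face. By Lemma 5.1 it is optimal on $T_J$. By Lemma 5.1 again, it is optimal on every $T_I$ with $w\in\Pi(T_I)$. The remaining sets $\Pi(T_I)$ are finitely many closed sets not containing $w$, so some neighborhood of $w$ misses them all. Since $\Psi=\bigcup_I\Pi(T_I)$, the point $w$ minimizes $F$ over the part of $\Psi$ in this neighborhood.

Conversely, a locally optimal $w$ is a local minimizer of the convex function $F$ on the convex set $\Pi(T_J)\subset\Psi$. It is therefore optimal on $T_J$. ∎

The failure in Example 4.1 can be excluded without changing any step of the algorithm.

**Corollary 5.1.** Under the assumptions of Section 2, Algorithm 4.1 returns a locally optimal solution of (QBP) after at most $N$ moves in each of the following cases.

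(i) Step 0 supplies a face-optimal point. All later choices are arbitrary.

(ii) The point $w_0\in\Psi$ is arbitrary, and the first execution of Step 4 follows the rule given in the proof. All other choices are arbitrary.

*Proof.* Case (i) is contained in Theorem 5.1. For (ii), let $u$ be the first vertex of $\Lambda(w_0)$ considered. Then $G=S(w_0,u)$ is a feasible face by (2). The function $\ell=\ell_{w_0}$ is bounded on $G$, so it attains its minimum over $G$ at a vertex $z'$.

If $\ell(z')\ge0$, then $w_0$ is face-optimal and any $z$ may be chosen. If $\ell(z')<0=\ell(w_0,u)$, then by (P4) $\ell$ increases along some edge of $G$ leaving $z'$. This edge is bounded because $\ell$ is bounded on $G$. Choose its other end as $z$. The midpoint of $(w_0,u)$ and $z'$ lies in $G\subset D$, so a move occurs, at the latest when $z'$ is tested. In both cases Theorem 5.1 applies. ∎

Case (i) includes every start at the projection of a vertex of $\overline D$ lying in $D$. It can also be reached from any $w\in\Psi$ by solving one convex quadratic program, the minimization of $F$ on $T_{J(w)}$.

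## 6. Conclusions

The convergence of the algorithm of Han, Liu and Wang rests on two facts. Each move ends at the optimum of a new feasible face. At the final point $w$, optimality spreads from one feasible face to $T_{J(w)}$, and from there to all feasible faces above $w$. The printed theorem fails precisely in the runs that stop immediately at a point that is not face-optimal, and Corollary 5.1 gives two ways to avoid such runs.

The proof allows degenerate vertices, unbounded multiplier sets and nonunique lower level solutions. Of the upper level objective it uses only convexity and differentiability. Theorem 5.1 and Corollary 5.1 therefore hold for every differentiable convex $F$ on $R^{n+m}$, provided that the subproblems in (b) are solved exactly.
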